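# Optimal Two-Sided Rounding Is NP-Hard for Every Family of Well-Spread Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided adaptive rounding quantizes a weight matrix under a Kronecker-factored Hessian in cubic time, but it need not find the best rounding. Standard hardness proofs for the best rounding construct their own Hessian. We prove hardness when the Hessian is given and the reduction chooses only the weights. Optimal two-sided rounding is NP-hard for every family of well-conditioned factors whose off-diagonal entries are evenly spread and not negligible. This covers almost every random rotation of well-conditioned factors whose spectra are not nearly constant. For Kronecker powers of one fixed factor of size at most three, we prove a dichotomy: either round to nearest is optimal after a change of basis, or the problem is NP-hard. We also prove that finding the nearest element of the cyclotomic ring $\mathbb Z[\zeta_{pq}]$ is NP-hard. All results concern exact optima and worst-case weights.

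## 1 Introduction

A quantizer replaces the weights $X\in\mathbb R^{m\times n}$ of a linear layer by an integer matrix $Z$. Two-sided methods measure the error by

$$\|A(Z-X)B\|_{\mathrm F}^2,\qquad A^\top A=G,\quad BB^\top=H. \tag{1}$$

Chen et al. (2026b) show that adaptive rounding for Eq. (1) needs only cubic work, and they extend it to $D$ Kronecker factors. Their algorithm, GPTQ-2D, returns Babai's nearest plane point, which need not minimize the objective. They note that the closest vector problem (CVP) is NP-hard for general lattices.

This leaves open whether the best rounding is out of reach for the Hessians that quantizers are given. A standard reduction to CVP designs its lattice. A quantizer's Hessian is estimated once, damped, and often randomly rotated. Kronecker structure might also help. For factors of the form $I+\mathbf 1\mathbf 1^\top$, the optimum can be found in polynomial time (Ducas and van Woerden, 2018).

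We prove hardness for three families of Hessians that the reduction does not design.

1. **Well-spread factors (Theorem 1).** We take any two factors that are well conditioned and have evenly spread, non-negligible off-diagonal entries. The weights alone then encode Maximum Independent Set, at every bitwidth. A random rotation produces such a factor from any well-conditioned spectrum that is not nearly constant.
2. **One fixed factor (Theorem 2 and Corollary 2).** For a fixed $G$ of size at most three, optimal rounding under $G^{\otimes D}$ is NP-hard unless the lattice of $G$ has an orthogonal basis. It is also NP-hard for every non-diagonal $G$ with condition number at most 4, and for the $E_8$ and Leech lattices.
3. **Cyclotomic rings (Theorem 3).** CVP is NP-hard on the rings $\mathbb Z[\zeta_{pq}]$ for distinct primes $p,q$. These lattices are scaled duals of the tractable example above.

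We know of no earlier hardness proof for any of these families.

The main difficulty is that an optimal rounding may move every entry, including those that the reduction does not use. We control these entries by stochastic rounding in the dual lattice. Like the feedback matrices of GPTQ-2D, the resulting certificates are built for each factor and combined by Kronecker products.

## 2 Related Work

**Adaptive rounding.** GPTQ (Frantar et al., 2023) is equivalent to the nearest plane algorithm of Babai (1986), as shown by Chen et al. (2026a) and Birnick (2026). QuIP (Chee et al., 2023) precedes it with random rotations. YAQA (Tseng et al., 2026) uses the two-sided objective, and GPTQ-2D and FastKron (Birnick and Saab, 2026a) compute its rounding in cubic time. WaterKron (Birnick and Saab, 2026b) rescales the grid to come within about 0.255 bit of the high-rate limit for Gaussian weights. We study the best point of a given grid.

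**Hardness of closest vectors.** CVP is NP-hard even to approximate (Dinur et al., 2003). It stays hard when the lattice may be preprocessed (Micciancio, 2001; Bennett et al., 2017). Haviv and Regev (2012) use tensor powers to amplify the hardness of shortest vectors. All of these reductions construct their lattices. Among binary codes, the closest result is the NP-hardness of decoding the Gale–Berlekamp code (Roth and Viswanathan, 2008). That code is a Hamming analogue of the lattices in Theorem 3.

**Tractable lattices.** CVP takes polynomial time on lattices of Voronoi's first kind with a known obtuse superbasis (McKilliam et al., 2014). This extends to zonotopal lattices (McCormick et al., 2020). Ducas and van Woerden (2018) give a polynomial-time algorithm for the tensored root lattices $A_m\otimes A_n$. For the duals $A_m^*\otimes A_n^*$, they give a subexponential algorithm. Theorem 3 rules out a polynomial one unless P = NP.

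**Techniques.** Our certificates are related to those of Aharonov and Regev (2005), who certify distance from a lattice by dual vectors with a bounded second moment. We combine them by almost orthogonality, as in the Cotlar–Stein lemma. The encoding of independent sets in Ising models with fields goes back to Barahona (1982). Lemma 4 uses dependent random choice (Fox and Sudakov, 2011).

## 3 Preliminaries

This section defines optimal rounding (Section 3.1) and well-spread factors (Section 3.2). It then recalls the variance of stochastic rounding (Section 3.3).

### 3.1 Optimal Rounding

A positive definite Hessian $\mathcal H\in\mathbb R^{N\times N}$ defines $\langle x,y\rangle=x^\top\mathcal Hy$. In Section 4, norms, angles, projections and adjoints refer to this inner product. An *optimal rounding* of $x\in\mathbb R^N$ is a vector $z\in\mathbb Z^N$ that minimizes $\|z-x\|$. Rescaling $\mathcal H$ does not change the optimal roundings.

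Eq. (1) is the case $\mathcal H=H\otimes G$. The $D$-sided problem with a fixed $n\times n$ factor has $\mathcal H=G^{\otimes D}$, and its input lists all $n^D$ weights. All inputs to algorithms are rational.

We reduce from two NP-hard problems. One is Maximum Independent Set on graphs of degree at most three (Garey et al., 1976). The other is Clique (Karp, 1972).

### 3.2 Well-Spread Factors

Let $\kappa\ge2$. A symmetric $n\times n$ matrix $G$ is *$\kappa$-spread* if

$$I\preceq G\preceq\kappa I,\qquad \max_{i\ne j}|G_{ij}|\le\frac{\kappa}{\sqrt n},\qquad \sum_{i\ne j}G_{ij}^2\ge\frac n\kappa. \tag{2}$$

The first condition bounds the condition number and fixes the scale. The second is a form of incoherence. The third excludes nearly diagonal matrices. A family of matrices is *well-spread* if Eq. (2) holds with $\kappa=n^{o(1)}$.

**Proposition 1.** *Let $G_n$ be symmetric $n\times n$ matrices whose eigenvalues lie in $[2,n^{o(1)}]$ and have variance at least $n^{-o(1)}$. Let $Q$ be a Haar-random orthogonal matrix, or a normalized Hadamard matrix times a uniformly random signed permutation. There is $\kappa=n^{o(1)}$ such that the following holds for large $n$, with probability at least $1-n^{-2}$. Every symmetric matrix within entrywise distance $n^{-2}$ of $QG_nQ^\top$ is $\kappa$-spread.*

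The proof is in Appendix A. The tolerance lets us store the rotated factor in finite precision.

### 3.3 Stochastic Rounding

Let $\psi(t)=(t-\lfloor t\rfloor)(\lfloor t\rfloor+1-t)$. Stochastic rounding maps $t$ to $\lfloor t\rfloor$ or $\lfloor t\rfloor+1$, with mean $t$ and variance $\psi(t)$. Every integer random variable $Y$ with mean $t$ satisfies

$$\operatorname{Var}Y\ge\psi(t), \tag{3}$$

because $(Y-\lfloor t\rfloor)(Y-\lfloor t\rfloor-1)\ge0$. The function $\psi$ is 1-periodic and 1-Lipschitz, and $\psi(t)\le\min(1/4,|t|)$. For $|t|\le1/2$, we also have $\psi(t)\ge|t|/2\ge t^2$.

## 4 Theoretical Results

Sections 4.1 and 4.2 confine the optimal rounding to a few chosen lattice vectors. Section 4.3 applies this to two-sided rounding, Section 4.4 to $D$-sided rounding, and Section 4.5 to cyclotomic rings.

### 4.1 Probes

A *probe* for a nonzero $v\in\mathbb Z^N$ is a finitely supported random vector $u\in\mathbb Z^N$ such that

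$$u^\top v=1\ \text{always},\qquad \mathbb E[u^\top z]=\frac{\langle v,z\rangle}{\|v\|^2}\ \text{for all }z\in\mathbb R^N.$$

On lattice points, a probe gives an unbiased integer estimate of the coefficient along $v$.

Let $P$ be the orthogonal projection onto $v$. Define the positive semidefinite operator $V$ by

$$\langle z,Vz\rangle=\|v\|^2\operatorname{Var}(u^\top z).$$

We call $\|V\|$ the *noise* of the probe. Since $u^\top v$ is constant, $Vv=0$. Hence

$$R:=P+V^{1/2}\quad\text{satisfies}\quad R^2=P+V=\|v\|^2\,\mathcal H^{-1}\,\mathbb E[uu^\top]. \tag{4}$$

The *overlap* of two probes with operators $R,R'$ is $\|RR'\|$.

**Lemma 1.** *Consider probes with noise at most $\theta<1$.*

*(a) The Kronecker product of independent probes is a probe for the product of their vectors, under the product of their Hessians. Its noise is at most $\theta$. The overlap of two such products is the product of the overlaps in each mode.*

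*(b) Probes for $v$ and $v'$ have overlap at most $\min\bigl(1,\,|\cos\angle(v,v')|+2\sqrt\theta\bigr)$.*

*(c) If $v$ and $v'$ are linearly independent, their overlap is less than 1.*

*Proof.* Both conditions in the definition of a probe are multiplicative. By Eq. (4), the operator $R$ of a product is the Kronecker product of the operators of its factors. Each $R^2$ has eigenvalue 1 on its vector and eigenvalues in $[0,\theta]$ on the orthogonal complement. Kronecker products preserve this property and multiply operator norms. This gives (a).

For (b), use $\|R\|=\|R'\|=1$ and

$$RR'=PP'+PV'^{1/2}+V^{1/2}R'.$$

For (c), note that $R$ strictly shortens every vector outside the span of $v$, and likewise for $R'$. So $\|RR'z\|=\|z\|$ forces $z$ to be a multiple of both $v'$ and $v$. ∎

**Lemma 2.** *Under a Hessian $G$, the coordinate vector $e_i$ has a probe with noise at most*

$$\frac{\min\left(G_{ii}/4,\ \max_{j\ne i}|G_{ij}|\right)}{\lambda_{\min}(G)}.$$

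*Proof.* Let $u_j$ be independent stochastic roundings of $G_{ij}/G_{ii}$. Then $u_i=1$, and $u$ has the required mean. Moreover,

$$\langle z,Vz\rangle=G_{ii}\sum_{j\ne i}\psi(G_{ij}/G_{ii})\,z_j^2.$$

Now use $\psi(t)\le\min(1/4,|t|)$ and $\sum_jz_j^2\le\|z\|^2/\lambda_{\min}(G)$. ∎

### 4.2 Isolating an Ising Model

The next lemma is our main tool. Its conditions involve neither the dimension nor the condition number of the Hessian.

**Lemma 3.** *Let $v_1,\dots,v_M\in\mathbb Z^N$ satisfy $1\le\|v_a\|^2\le\beta$. Suppose they have probes with noise at most $\theta<1$ and pairwise overlaps at most $\omega$, where*

$$\beta M\omega\le\eta:=(1-\theta)/8. \tag{5}$$

*Given fields $h\in[-1,1]^M$, one can compute in polynomial time a vector $x$ whose optimal roundings are exactly the points $\sum_a\frac{1+s_a}2v_a$ for which $s\in\{-1,1\}^M$ minimizes*

$$\mathcal E(s)=\sum_{a<b}J_{ab}s_as_b+\sum_ah_as_a,\qquad J_{ab}=\langle v_a,v_b\rangle. \tag{6}$$

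*Proof.* We have $P_a=P_aR_a$ and $V_a^{1/2}=(I-P_a)R_a$. So for $a\ne b$,

$$\|P_aP_b\|,\quad\|V_a^{1/2}P_b\|,\quad\|V_a^{1/2}V_b^{1/2}\|\ \le\ \omega. \tag{7}$$

In particular, $|J_{ab}|\le\beta\omega$. The vectors $v_a$ are linearly independent, since $M\omega<1$.

*Step 1: fractional coefficients force a large orthogonal part.* Write $z\in\mathbb Z^N$ as

$$z=\sum_a\xi_av_a+y,\qquad y\perp v_1,\dots,v_M,$$

and set $\Psi=\sum_a\|v_a\|^2\psi(\xi_a)$. We claim that

$$\Psi\le c_0\|y\|^2,\qquad c_0=\frac{1-7\eta}{(1-3\eta)^2}<1. \tag{8}$$

Subtracting integer multiples of the $v_a$ from $z$ changes neither side. So we may assume $|\xi_a|\le1/2$. Then

$$\sum_a|\xi_a|\le2\Psi,\qquad\sum_a\|v_a\|^2\xi_a^2\le\Psi.$$

Let $\Phi$ map a vector $w$ to $(V_1^{1/2}w,\dots,V_M^{1/2}w)$. We bound $\|\Phi z\|$ in two ways.

The integer random variable $u_a^\top z$ has mean $\mu_a=\langle v_a,z\rangle/\|v_a\|^2$. This mean satisfies

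$$\|v_a\|^2\,|\mu_a-\xi_a|\le\sum_{b\ne a}|J_{ab}\xi_b|\le2\beta\omega\Psi.$$

By Eq. (3) and the Lipschitz bound on $\psi$,

$$\|\Phi z\|^2\ge\sum_a\|v_a\|^2\psi(\mu_a)\ge(1-2\eta)\Psi. \tag{9}$$

The operator $\Phi\Phi^*$ has blocks $V_a^{1/2}V_b^{1/2}$. By Eq. (7), $\|\Phi\|^2\le\theta+M\omega\le1-7\eta$. Since $V_av_a=0$, we also have

$$\|V_a^{1/2}(z-y)\|\le\omega\sum_b|\xi_b|\,\|v_b\|\le\omega\sqrt{M\Psi}.$$

The triangle inequality now gives

$$\|\Phi z\|\le\eta\sqrt\Psi+\sqrt{1-7\eta}\,\|y\|. \tag{10}$$

Eqs. (9) and (10) yield $(1-3\eta)\sqrt\Psi\le\sqrt{1-7\eta}\,\|y\|$, which is Eq. (8).

*Step 2: optimal roundings are integer combinations of the $v_a$.* Let $x$ lie in the span of the $v_a$, and let $z$ be an optimal rounding. Decompose $z$ as above. Round each $\xi_a$ stochastically and independently to $k_a$. Then

$$\mathbb E\Big\|\sum_ak_av_a-x\Big\|^2=\Big\|\sum_a\xi_av_a-x\Big\|^2+\Psi\le\|z-x\|^2-(1-c_0)\|y\|^2.$$

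Optimality forces $y=0$. By Eq. (8), $\Psi=0$, so every $\xi_a$ is an integer.

*Step 3: the coefficients are 0 or 1.* Solve a linear system for the vector $g$ in the span with $\langle v_a,g\rangle=h_a/2$ for all $a$. Set $x=\frac12\sum_av_a-g$. Every integer combination has the form $z=\sum_a\frac{1+s_a}2v_a$ with odd integers $s_a$. It satisfies

$$2\|z-x\|^2=\tfrac12\sum_a\|v_a\|^2s_a^2+\mathcal E(s)+2\|g\|^2.$$

Suppose $r=\max_a|s_a|\ge3$. Move a largest $s_a$ by 2 toward zero. The first term drops by at least $2r-2$. The energy $\mathcal E$ grows by at most $2(\eta r+1)<2r-2$. So an optimal rounding has $s\in\{-1,1\}^M$, where the first term is constant. ∎

### 4.3 Two-Sided Rounding

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. The input is a graph with $\nu$ vertices and degree at most three, together with any $\kappa$-spread factors $G\in\mathbb Q^{m\times m}$ and $H\in\mathbb Q^{n\times n}$ such that*

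$$\min(m,n)\ge(\kappa\nu)^C.$$

*The output is a matrix $X\in\mathbb Q^{m\times n}$. Every integer minimizer $Z$ of Eq. (1) lies in $\{0,1\}^{m\times n}$, and a maximum independent set can be read from $\nu$ designated entries of $Z$.*

The proof uses the two scales of a Kronecker product. For $m\approx n$, entries in a common row or column have couplings of order $n^{-1/2}$. All other couplings have order $n^{-1}$. We can therefore draw a sparse graph inside a dense Hessian by choosing where to place its entries.

The next lemma finds the required pieces in each factor. A *star* is a set of four indices, with one called its center and three called its leaves.

**Lemma 4.** *There is an absolute constant $c$ with the following property. Let $G$ be $\kappa$-spread of size $n\ge(\kappa T)^c$, and let $\tau\le(\kappa T)^{-c}n^{-1/2}$. One can find $T$ disjoint stars in polynomial time such that:*

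*(a) On each star, the function $\sum_{i<j}G_{ij}s_is_j$ of four signs is minimized at two opposite points $\pm\sigma$. At every other point it exceeds the minimum by at least $\tau$.*

*(b) Take leaves $i,i'$ of different stars and a sign. There are at least $5T$ indices $w\notin\{i,i'\}$ such that $|G_{iw}|,|G_{wi'}|\ge\tau$ and $G_{iw}G_{wi'}$ has that sign.*

The proof is in Appendix B. We call the indices in (b) *connectors*.

*Proof of Theorem 1.* Apply Lemma 4 to both factors with $T=3\nu$. Use a common rational $\tau$ within a factor of two of $(\kappa T)^{-c}/\sqrt{\max(m,n)}$. Assign to every vertex and every edge its own $G$-star and its own $H$-star.

*Active entries.* We select entries of the weight matrix in three steps.

1. For a vertex $a$, let $j_a$ be a leaf of its $H$-star. Select the four entries of column $j_a$ in the rows of its $G$-star.
2. For an edge $e$, let $i_e$ be a leaf of its $G$-star. Select the four entries of row $i_e$ in the columns of its $H$-star.
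3. For each endpoint $a$ of each edge $e$, take a new leaf $i$ of the $G$-star of $a$ and a new leaf $j$ of the $H$-star of $e$. Take a $G$-connector $w$ for $i,i_e$ and an $H$-connector $w'$ for $j_a,j$. Select the three inner entries of the path

$$(i,j_a),\quad(i,w'),\quad(w,w'),\quad(w,j),\quad(i_e,j). \tag{11}$$

There are at most $T$ paths. By Lemma 4(b), the connectors of each factor can be distinct and outside all stars. In total there are $M\le19\nu$ active entries.

We call consecutive entries of a path a *bond*. Two active entries share a row or column only if they form a bond or lie in the same selected star.

The coupling of entries $(i,j)$ and $(i',j')$ is $G_{ii'}H_{jj'}$. All diagonal entries of the factors are at least 1. So each bond has a coupling of magnitude at least $\tau$, and each selected star keeps the energy gap of Lemma 4(a).

*Signs.* Give the entries of each selected star the signs $\sigma$ from Lemma 4(a). A bond with coupling $J$ and end signs $\sigma,\sigma'$ is *aligned* if $J\sigma\sigma'<0$, and *reversed* otherwise.

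On each path, choose the three inner signs so that the first three bonds are aligned. The sign of the connector $w$ then determines whether the last bond is aligned. For each edge, align the last bond of the path from its first endpoint. Reverse the last bond of the path from its second endpoint.

The selected stars and aligned bonds now connect the active entries into one cluster per vertex. Each edge of the graph gives one reversed bond between the clusters of its endpoints.

*Fields.* For each active entry, write $t=\sigma s$. A reversed bond contributes $|J|tt'$ to Eq. (6). Add the field terms $|J|(t+t')$, which turn this into $|J|(1+t)(1+t')$ up to a constant. At the center of each vertex star, add the field term $-\gamma t$ with $\gamma=\tau/(4\nu)$.

Let $S$ be the set of vertices whose centers have $t=1$. The stars, bonds and fields together contribute

$$\text{constant}+\Pi(t)-2\gamma|S|, \tag{12}$$

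where $\Pi$ sums the excess of each star and bond term over its minimum. We have $\Pi(t)=0$ exactly when $t$ is constant on every cluster and $S$ is independent. Otherwise $\Pi(t)\ge\tau=4\gamma\nu$.

Thus the minimizers of Eq. (12) correspond to the maximum independent sets. Every other state exceeds the minimum by at least $2\gamma$.

The remaining pairs share neither a row nor a column. Their total contribution has magnitude at most $M^2\kappa^2/\sqrt{mn}$. Its ratio to $\gamma$ is at most $(\kappa\nu)^{O(1)}/\sqrt{\min(m,n)}$, which is below 1 for large $C$. So every minimizer of the full energy also gives a maximum independent set.

*Isolation.* By Lemmas 1 and 2, the coordinate vectors of the active entries have probes with noise at most $\theta=\kappa/\sqrt{\min(m,n)}$. Two different entries differ in at least one mode, so their overlap is at most $3\sqrt\theta$. Their squared norms lie in $[1,\kappa^2]$. For large $C$, Eq. (5) holds and all fields lie in $[-1,1]$. Lemma 3 then gives $X$. ∎

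The minimizers have entries 0 and 1. They are therefore also the minimizers on any clipped integer grid that contains these two values.

**Corollary 1.** *Let $G_n,H_n$ be well-spread families of $n\times n$ factors with entries of polynomial bit length, where $n$ ranges over the powers of two. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size circuits find optimal roundings of all weight matrices under these factors. This holds with probability one for the rotated factors of Proposition 1, stored to precision $n^{-2}$.*

*Proof.* For graphs with $\nu$ vertices, choose $n$ between $\nu^{2C}$ and $2\nu^{2C}$. Since $\kappa=n^{o(1)}$, Theorem 1 applies for large $\nu$. Supply the factors and the circuit as advice. The last claim follows from Proposition 1 and the Borel–Cantelli lemma. ∎

So arbitrary preprocessing of these Hessians does not help, as long as its output has polynomial size. The hard weights are chosen after the rotation.

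### 4.4 Higher-Dimensional Extension

We now fix one factor and let the number of modes grow. The Hessian then depends only on $D$.

**Theorem 2.** *Fix a positive definite $G\in\mathbb Q^{n\times n}$. Suppose that two linearly independent, non-orthogonal integer vectors have probes with noise less than 1 under $G$. Then optimal rounding under $G^{\otimes D}$ is NP-hard.*

*Proof.* Call the vectors $v^{(0)}$ and $v^{(1)}$, and let $\theta<1$ bound both noises. After a change of sign, the cosine of their angle is some $\rho\in(0,1)$. By Lemma 1(c), their overlap is some $\omega_0<1$.

Take a graph with $\nu\ge2$ vertices and degree at most three. Let $\ell=\lceil C_G\log\nu\rceil$ for a large constant $C_G$.

*Labels.* Choose words $w_1,\dots,w_\nu\in\{0,1\}^\ell$ with pairwise Hamming distances in $[0.49\ell,0.51\ell]$. By Hoeffding's inequality, each chosen word excludes at most a fraction $2e^{-\ell/5000}$ of all words. So greedy search succeeds in polynomial time.

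Greedily split the edges into five matchings. For each matching, give vertex $a$ the word $w_{\min(a,b)}$ if it is matched to $b$, and $w_a$ otherwise. Concatenate the five words and append the complement of the result. This gives a label $c_a$ of length $D=10\ell$ with exactly $5\ell$ ones.

Adjacent vertices share one of their five words, and non-adjacent vertices share none. So the Hamming distances of the labels satisfy

$$3.92\ell\le d_{ab}\le4.08\ell\ \text{ for edges},\qquad d_{ab}\ge4.9\ell\ \text{ for non-edges}. \tag{13}$$

*Vectors.* Let

$$v_a=v^{(c_a(1))}\otimes\cdots\otimes v^{(c_a(D))}.$$

The dimension $n^D$ is polynomial in $\nu$. All $v_a$ have the same norm, and we rescale the Hessian to make it 1. Then $J_{ab}=\rho^{d_{ab}}$. By Lemma 1(a), the product probes have noise at most $\theta$ and overlaps at most $\omega_0^{3.92\ell}$. So Eq. (5) holds for large $C_G$.

*Fields.* We may assume that the graph has an edge. Let $J$ be the smallest coupling on an edge, and set

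$$h_a=-J+\sum_{b\text{ adjacent to }a}J_{ab}.$$

These fields lie in $[-1,1]$ for large $C_G$. Let $S=\{a:s_a=1\}$. The edges and fields contribute

$$\text{constant}+4\sum_{\text{edges }ab\subseteq S}J_{ab}-2J|S|. \tag{14}$$

A set $S$ that spans $k$ edges contains an independent set of size at least $|S|-k$. So the maximum independent sets minimize Eq. (14), and every other set is worse by at least $2J$. By Eq. (13), the non-edges contribute at most $\nu^2\rho^{0.82\ell}J<J$ in magnitude.

Every minimizer of Eq. (6) is thus a maximum independent set. Lemma 3 completes the reduction. ∎

A factor is of *Voronoi's first kind* if, in some basis of $\mathbb Z^n$,

$$\|z\|^2=\sum_{0\le i<j\le n}c_{ij}(z_i-z_j)^2,\qquad z_0=0,\quad c_{ij}\ge0. \tag{15}$$

Every positive definite factor of size $n\le3$ has this form (Conway and Sloane, 1992).

**Corollary 2.** *Fix a positive definite $G\in\mathbb Q^{n\times n}$.*

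*(a) Suppose $n\le3$, or more generally that $G$ is of Voronoi's first kind. If $\mathbb Z^n$ has an orthogonal basis under $G$, optimal rounding under $G^{\otimes D}$ takes polynomial time. Otherwise it is NP-hard.*

*(b) The problem is NP-hard if $G$ is not diagonal and has condition number at most 4.*

*(c) The problem is NP-hard if $G$ is a Gram matrix of $E_8$ or of the Leech lattice.*

*Proof.* (a) The Kronecker power of an orthogonal basis is orthogonal, and round to nearest is optimal in it.

Otherwise, consider the graph on $\{0,\dots,n\}$ with an edge wherever $c_{ij}>0$. It is connected, because $G$ is positive definite. If it were a tree, the edge differences would be integer coordinates that diagonalize Eq. (15). So it has a cycle.

Split the cycle into three nonempty paths. Grow them into a partition of all vertices into connected sets $S_1,S_2,S_3$, with $0\in S_3$. These sets are pairwise adjacent. The indicator vectors of $S_1$ and $S_2$ are independent and have a negative inner product.

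Let $S$ be $S_1$ or $S_2$. Choose an edge with $i\in S$ and $j\notin S$ with probability proportional to $c_{ij}$, and let $u^\top z=z_i-z_j$. This is a probe for $\mathbf 1_S$, and

$$\langle z,R^2z\rangle=\sum_{i\in S,\,j\notin S}c_{ij}(z_i-z_j)^2\le\|z\|^2.$$

Both $S$ and its complement are connected. So equality holds only for multiples of $\mathbf 1_S$, and the noise is less than 1. Theorem 2 applies.

(b) Choose $i\ne j$ with $G_{ij}\ne0$. Neither $e_i$ nor $e_j$ is an eigenvector, so $G_{ii},G_{jj}<\lambda_{\max}\le4\lambda_{\min}$. Lemma 2 gives both probes.

(c) We use standard facts about these lattices (Conway and Sloane, 1999). Both are self-dual, with minimal squared norms 2 and 4. Each minimal vector $v$ has inner product 1 with some other minimal vectors. The stabilizer of $v$, which is $W(E_7)$ or $\mathrm{Co}_2$, acts irreducibly on $v^\perp$.

Choose one of those other minimal vectors uniformly, and view it as an integer functional. By irreducibility, its mean is $v/\|v\|^2$ and its covariance is scalar on $v^\perp$. It is therefore a probe with noise $(\|v\|^4-1)/(n-1)$, which is $3/7$ or $15/23$. Apply Theorem 2 to two minimal vectors with inner product 1. ∎

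### 4.5 Cyclotomic Rings

Let $p<q$ be odd primes. The canonical embedding gives $\mathbb Q(\zeta_{pq})$ the squared norm $\operatorname{Tr}(\alpha\bar\alpha)$. The ring $\mathbb Z[\zeta_{pq}]$ has the basis $\zeta_p^i\zeta_q^j$ with $1\le i<p$ and $1\le j<q$. In this basis, the squared distance is Eq. (1) with

$$G=pI_{p-1}-\mathbf 1\mathbf 1^\top,\qquad H=qI_{q-1}-\mathbf 1\mathbf 1^\top. \tag{16}$$

Up to scale, this lattice is $A_{p-1}^*\otimes A_{q-1}^*$. Its factors are not well-spread, so it needs a different reduction.

**Theorem 3.** *Given distinct odd primes $p,q$ and the list of all coefficients of $\alpha\in\mathbb Q(\zeta_{pq})$, it is NP-hard to find an element of $\mathbb Z[\zeta_{pq}]$ nearest to $\alpha$ in the canonical embedding.*

*Proof.* We decide whether a graph with $\nu$ vertices has a clique of size $k\le\nu$. By Bertrand's postulate, we can find primes $10^4\nu^4\le p<q=O(\nu^4)$.

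*Active entries.* Reserve a column for each ordered pair of vertices, including equal pairs. Reserve a row for each vertex and each edge. In the row of vertex $a$, select the $\nu$ entries in the columns $(a,\cdot)$. In the row of edge $\{a,b\}$, select the entries in columns $(a,b)$ and $(b,a)$. There are $M\le2\nu^2$ active entries. Each reserved column has one vertex entry and at most one edge entry.

*Probes.* The factor $G$ has the form of Eq. (15) with all $c_{ij}=1$. Equivalently, $\|z\|^2=p\sum_{j=0}^{p-1}(z_j-\bar z)^2$, where $\bar z$ is the mean of $z_0,\dots,z_{p-1}$. Probe $e_i$ by $z_i-z_j$, with $j\ne i$ uniform in $\{0,\dots,p-1\}$. Then

$$\langle z,Vz\rangle=(p-1)\operatorname{Var}_j(z_j)\le\sum_{j=0}^{p-1}(z_j-\bar z)^2=\|z\|^2/p.$$

The same construction works for $H$.

Multiply the Hessian by $\varepsilon=1/((p-1)(q-1))$, so that coordinate vectors have norm 1. By Lemma 1, the active entries have probes with noise at most $1/p$ and overlaps at most $3/\sqrt p$. Thus Eq. (5) holds with $\beta=1$.

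*Fields.* The coupling of two entries is $\varepsilon(1-p)$ in a common row, $\varepsilon(1-q)$ in a common column, and $\varepsilon$ otherwise. Up to a constant, the quadratic part of $\mathcal E/\varepsilon$ is

$$\tfrac12\Big(\sum s\Big)^2-p\sum_{\text{row pairs}}ss'-q\sum_{\text{column pairs}}ss'.$$

Write $y=(1+s)/2\in\{0,1\}$ for each active entry, and let $t=\nu k+k(k-1)$. Choose the fields so that $\mathcal E/\varepsilon$ equals, up to a known constant,

$$\begin{aligned}&2\Big(\sum y-t\Big)^2+2p\sum_{\text{row pairs}}(y-y')^2\\&\qquad+4q\sum_{\text{column pairs}}y_{\rm edge}(1-y_{\rm vertex})+\frac1{\nu^2}\sum_{\text{vertex entries}}y.\end{aligned} \tag{17}$$

This is possible because the two expressions have the same quadratic part. The fields have magnitude $O(\varepsilon(q+\nu^2))=O(1/p)$, which is at most 1 for large $\nu$. By Lemma 3, a nearest ring element reveals the minimum of Eq. (17).

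*Correctness.* Each of the first three terms is zero or at least 2. Suppose Eq. (17) is at most $k/\nu$. Then those terms vanish, and $y$ is constant on each row. So $y$ selects a set $S$ of vertices and a set $F$ of edges within $S$. They satisfy

$$\nu|S|+2|F|=\nu k+k(k-1),\qquad|S|\le k.$$

Since $2|F|\le|S|(|S|-1)$, the set $S$ is a clique of size $k$. Conversely, such a clique and its edges give the value $k/\nu$. ∎

## 5 Conclusion

Kronecker structure makes adaptive rounding fast, and it also gives the weights enough room to encode hard problems. Optimal rounding is NP-hard under all well-spread families of factors, under powers of many fixed factors, and in the cyclotomic rings $\mathbb Z[\zeta_{pq}]$. One certificate proves all three results, because it can be built one factor at a time.

Our instances have inverse-polynomial gaps and adversarial weights. They do not rule out good approximations, or fast algorithms for trained weights. We also leave open the one-sided analogue of Theorem 1 and the dichotomy for all fixed factors of size above three.

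## Appendix A: Proof of Proposition 1

Matrix norms in the appendices are the standard Euclidean ones.

*Proof.* Let $\lambda$, $\bar\lambda$ and $\sigma^2$ be the maximum, mean and variance of the eigenvalues of $G_n$. Set $F=QG_nQ^\top-\bar\lambda I$. We first show that

$$\max_{a,b}|F_{ab}|=O(\lambda\log n/\sqrt n) \tag{18}$$

with probability at least $1-n^{-2}$.

For Haar-random $Q$, each $F_{ab}$ has mean zero and is $2\lambda$-Lipschitz in the Frobenius norm of $Q$. It depends on at most two rows, so for $n\ge3$ we may take $Q\in SO(n)$. Concentration on $SO(n)$ (Meckes, 2019, Chapter 5) gives

$$\Pr(|F_{ab}|>t)\le2e^{-c'nt^2/\lambda^2}$$

for an absolute constant $c'>0$.

For a Hadamard matrix $(h_{ai})$, a permutation $\pi$ and signs $s_i$, we have

$$(QG_nQ^\top)_{ab}=\frac1n\sum_{i,j}h_{a\pi(i)}h_{b\pi(j)}s_is_j(G_n)_{ij}.$$

Given $\pi$, the terms with $i\ne j$ form a centered quadratic form in the signs. Its coefficient matrix has Frobenius norm at most $\lambda/\sqrt n$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), its magnitude exceeds $t\lambda/\sqrt n$ with probability at most $2e^{-c't}$ for $t\ge1$.

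The terms with $i=j$ sum to $\bar\lambda$ if $a=b$. Otherwise they equal the mean of a uniformly random half of the diagonal of $G_n$, minus $\bar\lambda$. By the bound for sampling without replacement (Hoeffding, 1963), this exceeds $t$ in magnitude with probability at most $2e^{-nt^2/\lambda^2}$.

In both cases, a union bound gives Eq. (18).

We have $\|F\|_{\mathrm F}^2=n\sigma^2\ge n^{1-o(1)}$. By Eq. (18), the diagonal contributes only $n^{o(1)}$. This gives the last two conditions of Eq. (2). An entrywise perturbation of size $n^{-2}$ has Frobenius norm at most $1/n$. So all three conditions hold for the perturbed matrix, with some $\kappa=n^{o(1)}$. ∎

## Appendix B: Proof of Lemma 4

*Proof.* Let $\Delta$ be the off-diagonal part of $G$. By Eq. (2), $\|\Delta\|\le\kappa$. Set

$$\tau_0=\frac1{\sqrt{2\kappa n}},\qquad\delta=\frac1{2\kappa^3},\qquad\epsilon=\frac{\delta}{100T},\qquad\zeta=\frac{\epsilon\delta}4.$$

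Every estimate below that needs large $n$ holds once $n\ge(\kappa T)^c$ for a large absolute constant $c$.

Call $i$ and $j$ *neighbors* if $|\Delta_{ij}|\ge\tau_0$. The other entries contribute at most $n/(2\kappa)$ to $\|\Delta\|_{\mathrm F}^2$. Each squared entry is at most $\kappa^2/n$. So there are at least $\delta n^2$ ordered pairs of neighbors.

*A pool of leaves.* Call two indices *sparse* if they have fewer than $\zeta n$ common neighbors. For an index $r$, let $A_r$ contain those neighbors of $r$ that themselves have at least $\delta n/2$ neighbors.

For uniform $r$, we have $\mathbb E|A_r|\ge\delta n/2$. The expected number of ordered sparse pairs in $A_r$ is at most $\zeta n^2$. Delete every index with more than $\epsilon n$ sparse partners in $A_r$. On average, this deletes at most $\zeta n/\epsilon=\delta n/4$ indices. Trying every $r$ thus gives a remaining set $U$ with $|U|\ge\delta n/4$.

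Call distinct $i,i'\in U$ *linked* if they are not sparse and $|(\Delta^2)_{ii'}|\le\zeta/(4\kappa)$. Each row of $\Delta^2$ has squared norm at most $\kappa^4$. For a given $i$, the second condition therefore fails for at most $16\kappa^6/\zeta^2\le\epsilon n$ indices. So each $i\in U$ is linked to all but $2\epsilon n$ of the other indices of $U$.

*Connectors.* For linked $i,i'$,

$$\sum_w|\Delta_{iw}\Delta_{wi'}|\ge\zeta n\tau_0^2=\frac\zeta{2\kappa},\qquad\Big|\sum_w\Delta_{iw}\Delta_{wi'}\Big|\le\frac\zeta{4\kappa}.$$

So the terms of either sign have total magnitude at least $\zeta/(8\kappa)$. Terms smaller than $\zeta/(16\kappa n)$ account for at most half of this bound. Every term has magnitude at most $\kappa^2/n$.

Hence at least $\zeta n/(16\kappa^3)\ge5T$ terms of each sign have magnitude at least $\zeta/(16\kappa n)$. Both factors of such a term have magnitude at least $\zeta/(16\kappa^2\sqrt n)\ge\tau$. This gives (b), provided that leaves of different stars are linked.

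*Stars.* We choose the stars one at a time. Let $U'$ contain the unused indices of $U$ that are linked to every earlier leaf. Then

$$|U'|\ge\delta n/4-6T\epsilon n-4T\ge\delta n/8.$$

Each index of $U'$ has at least $\delta n/4$ unused neighbors. By averaging, some unused index $o$ has a set $W_0\subseteq U'$ of at least $\delta^2n/32$ neighbors. We take $o$ as the center. Set $\sigma_o=1$ and $\sigma_i=-\operatorname{sign}\Delta_{oi}$ for $i\in W_0$.

Call distinct $i,j\in W_0$ *compatible* if $\sigma_i\sigma_j\Delta_{ij}\le\tau_0/4$. Consider any $W\subseteq W_0$ with $|W|\ge\delta^3n/512$. Let $f$ be its fraction of compatible pairs. Since $\|\Delta\|\le\kappa$, the mean of $\sigma_i\sigma_j\Delta_{ij}$ over its pairs is at most $\kappa/(|W|-1)\le\tau_0/8$. Therefore

$$(1-f)\frac{\tau_0}4-f\frac\kappa{\sqrt n}\le\frac{\tau_0}8,\qquad\text{so}\qquad f\ge\frac{\tau_0\sqrt n}{16\kappa}\ge\frac\delta8.$$

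Thus some index of $W$ has at least $\delta|W|/16$ compatible partners in $W$.

Apply this to $W_0$, and then to the set of partners just found. We obtain three pairwise compatible indices, which we take as the leaves.

It remains to check (a). The energy is invariant under $s\mapsto-s$, so fix $s_o=1$. Starting from $\sigma$, flipping $k\in\{1,2,3\}$ leaves raises the energy by at least

$$2k\tau_0-2k(3-k)\frac{\tau_0}4\ge\tau_0\ge\tau.$$

Every choice above is a search over polynomially many candidates. ∎
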